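# Agnostic Learnability of Class Incremental Learning with Frozen Task Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Many systems for *class incremental learning* (CIL) avoid forgetting by freezing the model of each task. Kim et al. (2023) proved that such systems can learn if the tasks have disjoint supports, the optimal risk is zero, and out-of-distribution (OOD) detection is learnable. We show that with replay none of these assumptions is needed, and we determine the statistical price of freezing. For every finite hypothesis space $\mathcal H$ and every distribution, frozen task models attain excess risk $4\sqrt{\ln|\mathcal H|/n}$ from $n$ examples in total. This is the worst-case rate of joint training, whatever the number of tasks. In general, $\tilde O(\min\{L,Td\}/\epsilon^2)$ examples suffice for $T$ tasks, where $d$ and $L$ are the Natarajan and Littlestone dimensions, and this bound is tight. For linear classifiers with $B$-bit weights, freezing multiplies the sample complexity by $\min\{T,B\}$, up to logarithmic factors.

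## 1. Introduction

A continual learner meets its tasks one after another, and training on a new task tends to damage what was learned earlier. One remedy is to give each task its own model and then freeze it, as in HAT (Serrà et al., 2018) and SupSup (Wortsman et al., 2020). This prevents forgetting when the task of each test input is known. In CIL the task is unknown, and the frozen models must together choose among all classes seen so far.

**Definition 1.1 (Class Incremental Learning).** A finite label set $\mathcal Y$ of size $K$ is partitioned into tasks $Y_1,\dots,Y_T$. Write $Y_{\le t}=Y_1\cup\dots\cup Y_t$, and define $Y_{<t}$ and $Y_{>t}$ likewise. Stage $t$ presents the training examples whose labels lie in $Y_t$. The learner then outputs a predictor $f_t:\mathcal X\to Y_{\le t}\cup\{O\}$, where $O$ means OOD.

**Definition 1.2 (Frozen Learner).** A possibly randomized learner is *frozen* if at stage $t$ it outputs a head $g_t:\mathcal X\to Y_t\cup\{O\}$ and sets
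$$f_t(x)=\begin{cases}g_t(x)&\text{if }g_t(x)\ne O,\\ f_{t-1}(x)&\text{otherwise,}\end{cases}\qquad f_0\equiv O.$$

Equivalently, $f_t(x)\in\{f_{t-1}(x)\}\cup Y_t$: a new class may take over an input, but a decision among old classes is never reopened. Every system that fixes a score function for each class and predicts by $\arg\max$, with a fixed order for ties, is frozen. Conversely, heads can be turned into such scores by giving the label $g_t(x)$ the score $t$ and the other labels of $Y_t$ the score $0$.

Kim et al. (2023) define CIL to be learnable when, after every task, the excess risk over the best hypothesis for all tasks so far tends to zero. They prove this for a frozen cascade of OOD detectors under three assumptions: **(a)** the tasks have disjoint supports, **(b)** the optimal risk is zero, and **(c)** OOD detection is learnable for every task. For equally weighted tasks, their bound is $T$ times the error of one detector. Their result with replay keeps all three assumptions.

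These assumptions are strong. The first two exclude ambiguous inputs, label noise and misspecified models. The third fails even for a space of VC dimension one (Garov & Chaudhuri, 2025). Without them it is unclear whether freezing can work at all, even with unlimited replay. A new class can move the best boundary between two old classes, and a frozen learner has already committed to that boundary.

We make three contributions.

(1). **Learnability without assumptions on the data.** With replay, a hypothesis space is learnable by a frozen learner if and only if it is learnable by joint training. For finite spaces, the rate matches the worst-case rate of joint training and does not depend on $T$.

(2). **The price of freezing.** The worst-case sample complexity is $\tilde\Theta(\min\{L,Td\}/\epsilon^2)$, compared with $\tilde\Theta(d/\epsilon^2)$ for joint training. The factor $T$ is unavoidable for ordinary linear classifiers with real weights.

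(3). **An algorithm**, ROM (*Replay on Mistakes*), that attains these rates. It learns from a stored example only at the moment that example is first misclassified. We also give a polynomial reduction from frozen CIL to ordinary empirical risk minimization (ERM).

## 2. Related Work

On the **theoretical side**, Kim et al. (2022a) decompose CIL into within-task prediction and OOD detection. Kim et al. (2023), the closest work, turn this into the conditional theorem described above. The limits of OOD learnability are studied by Fang et al. (2022) and Garov & Chaudhuri (2025). Knoblauch et al. (2020) and Chen et al. (2022) prove memory lower bounds for continual learners that may revise their predictions freely. Two recent preprints analyze the cross-task error of heads trained task by task on fixed features, under geometric conditions on the data (arXiv:2612.10430; arXiv:2612.10452). We know of no earlier distribution-free agnostic guarantee for frozen CIL.

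Our proofs use several known ideas.

- Training a node only on examples that survived earlier nodes comes from the filter tree (Beygelzimer et al., 2009). Its guarantee is a reduction for regret against the Bayes rule.
- Voting among the experts that are "awake" is due to Freund et al. (1997). Reshaping the vote appears in Cesa-Bianchi et al. (1997), and dividing a penalty by the chance of observing it appears in Auer et al. (2002).
- Leave-one-out arguments for online and mistake-driven learners are classical (Helmbold & Warmuth, 1995; see also Hanneke & Kontorovich, 2021).
- Version spaces as experts, and noisy Littlestone trees for lower bounds, come from Littlestone (1988), Ben-David et al. (2009) and Daniely et al. (2015).
- Section 4.1 adapts the patching method of multi-group learning (Tosh & Hsu, 2022; Globus-Harris et al., 2022).

These tools do not directly give a bound free of $T$. Applying them to each task separately pays for $\mathcal H$ once per task. Running one online algorithm through all tasks reuses the replay data adaptively, so the usual online-to-batch conversion does not apply. Our update avoids both problems.

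On the **empirical side**, MORE (Kim et al., 2022b) and ROW (Kim et al., 2023) train each new head with replay examples labeled as OOD. Both also go back and retune the old heads. Our results quantify how much such retuning can gain in the worst case.

## 3. Learnability of Frozen CIL

We begin with an example that shows the difficulty. Let $\mathcal X=\{a,b\}$ and $Y_t=\{t\}$ for $t=1,2,3$. Let $\mathcal H$ contain every function except the one with $h(a)=1$ and $h(b)=2$. Put mass $1/3$ on each of $(a,1)$, $(b,2)$ and $(x^*,3)$, where $x^*$ is chosen uniformly from $\{a,b\}$. For either choice, the best risk in $\mathcal H$ is $1/3$.

If $f_2\in\mathcal H$, then $f_2$ errs on class 1 or class 2, and for a frozen learner this error is permanent. With probability at least $1/2$, class 3 lands on the other point and forces a second error. The expected final risk is therefore at least $1/2$. So a frozen learner may have to *beat* every hypothesis now in order to match the best one later.

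**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ | hypothesis space, with at least two elements |
| $\mathbf R_D(f)$ | risk $\Pr_{(x,y)\sim D}[f(x)\ne y]$ |
| $n$ | total number of examples over all tasks so far |
| $d$ | Natarajan dimension of $\mathcal H$ |
| $L$ | Littlestone dimension of $\mathcal H$ |

Here $d$ is the largest number of inputs, each given two distinct labels, on which $\mathcal H$ realizes every choice of those labels. The dimension $L$ is the largest depth of a complete binary tree, with an input at each internal node and distinct labels on its two edges, in which $\mathcal H$ realizes every branch. Always $d\le L\le\log_2|\mathcal H|$. Tildes hide logarithmic factors. We make the usual measurability assumptions, which hold automatically for countable $\mathcal X$.

**Definition 3.1 (Frozen Agnostic Learnability).** Let
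$$\epsilon_n(\mathcal H)=\inf_{\text{frozen learners}}\ \max_{k\le T}\ \sup_D\Big(\mathbb E\,\mathbf R_D(f_k)-\inf_{h\in\mathcal H}\mathbf R_D(h)\Big).$$
Here $D$ ranges over all distributions on $\mathcal X\times Y_{\le k}$. The expectation is over the learner's randomness and a sample $S\sim D^n$, whose examples are presented task by task with their indices. The learner knows $n$, does not know $k$, and may store examples. We call $\mathcal H$ *frozen learnable* if $\epsilon_n(\mathcal H)\to0$.

This is the closed-world criterion of Kim et al. (2023, Definition 3.1), with $D$ as their mixture $D_{[1:k]}$ and no condition on supports. All proofs are in Appendix A.

**Theorem 3.2 (Finite spaces).** *Let $\mathcal H$ be finite and $0<\eta\le1/4$. There is a frozen learner, depending only on $\mathcal H$ and $\eta$, such that for all $k$, $n$ and $D$ as above,*
$$\mathbb E\,\mathbf R_D(f_k)\le\frac{\min_{h\in\mathcal H}\mathbf R_D(h)}{1-2\eta}+\frac{\ln|\mathcal H|}{\eta(n+1)}.$$
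*Consequently, $\epsilon_n(\mathcal H)\le4\sqrt{\ln|\mathcal H|/n}$.*

The bound does not depend on the number, order or weights of the tasks. When the optimal risk is zero, the choice $\eta=1/4$ gives risk at most $4\ln|\mathcal H|/(n+1)$. The replay buffer need not grow with $T$ either.

**Corollary 3.3 (Bounded replay).** *Suppose that at stage $t$ the learner is told $n_t=n\,D(\mathcal X\times Y_{\le t})$, the expected number of examples so far. For every $m\ge1$, there is a frozen learner whose buffer has expected size at most $m$ at all times and which satisfies*
$$\mathbb E\,\mathbf R_D(f_k)\le\frac{\min_{h\in\mathcal H}\mathbf R_D(h)}{1-2\eta}+\frac{4\ln|\mathcal H|}{\eta\min\{m,n\}}.$$

We next allow infinite hypothesis spaces.

**Theorem 3.4 (General spaces).** *$\mathcal H$ is frozen learnable if and only if $d<\infty$, that is, if and only if it is learnable by joint training. Moreover,*
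$$\epsilon_n(\mathcal H)=O\Bigg(\sqrt{\frac{\min\{L,Td\}\,\ln(nK)}{n}}\Bigg).$$

Joint training has $d$ in place of $\min\{L,Td\}$. The gap arises because later data can reveal which earlier decision would have been useful. The following structure captures this.

**Definition 3.5 (Ladder).** Let $1\le r<T$ and let $J\ge2$ be even. Fix distinct labels $y_t^0,y_t^1\in Y_t$ for each $t\le r$, and labels $\bar y_1,\dots,\bar y_J\in Y_{>r}$, which may coincide. An *$(r,J)$-ladder* assigns to every $b\in\{0,1\}^r$ and $\sigma\in\{\pm1\}^{r\times J}$ a family of $rJ$ distinct inputs $x_{t,j}$ such that:

**(i)** $x_{t,j}$ depends only on $b_1,\dots,b_{t-1}$ and the first $t-1$ rows of $\sigma$;

**(ii)** some $h\in\mathcal H$ has $h(x_{t,j})=y_t^{b_t}$ whenever $\sigma_{t,j}=1$, and $h(x_{t,j})=\bar y_j$ whenever $\sigma_{t,j}=-1$.

**Theorem 3.6 (Lower bound).** *If $\mathcal H$ has an $(r,J)$-ladder, then*
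$$\epsilon_n(\mathcal H)\ge\frac1{144}\min\Big\{1,\sqrt{rJ/n}\Big\}.$$

This holds with unlimited replay, unlimited computation and arbitrary heads.

Ladders appear when tasks share features. Let $T\ge2$, let every task have at least two labels, and fix $\bar y\in Y_T$. Given a feature class $\mathcal F\subseteq\{0,1\}^{\mathcal Z}$, let $\mathcal H(\mathcal F,J)$ consist of the following functions on $[T-1]\times[J]\times\mathcal Z^2$:
$$h(t,j,z,z')=\begin{cases}y_t^{\psi_0(z')}&\text{if }\psi_j(z)=1,\\ \bar y&\text{otherwise,}\end{cases}\qquad\psi_0,\dots,\psi_J\in\mathcal F.$$
Joint training learns this space at a rate independent of $T$ whenever $\mathcal F$ has finite VC dimension.

**Corollary 3.7 (Tightness).**

**(i)** *For every $\mathcal F$, we have $\sup_T\epsilon_n(\mathcal H(\mathcal F,2))\to0$ if and only if $\mathcal F$ has finite Littlestone dimension.*

**(ii)** *For all $T\ge2$ and $L\ge d\ge9$, some space with Natarajan dimension at most $d$ and Littlestone dimension at most $L$ has $\epsilon_n=\Omega\big(\min\{1,\sqrt{\min\{L,Td\}/n}\}\big)$.*

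## 4. Proposed Method

ROM keeps weights $w$ on *experts*, each of which defines a function $\mathcal X\to\mathcal Y$. For finite $\mathcal H$, the experts are the hypotheses and each starts with weight $1/|\mathcal H|$. The buffer holds the examples on which ROM has not yet erred.

Each example receives an independent *seed* $(u,\xi_1,\dots,\xi_T)$, uniform on $[0,1)^{T+1}$. At stage $t$, ROM *visits* the new examples and the buffered examples together, in increasing order of $u$. Steps 1 and 2 describe one visit.

**1) Voting.** An expert $e$ is *awake* on $x$ if $e(x)\in Y_{\le t}$. For $y'\in Y_t$, let $q_{y'}$ be the fraction of the awake weight that predicts $y'$. If the awake weight is zero, set every $q_{y'}=0$. Define
$$\varphi(q)=\min\Big\{1,\max\Big\{0,\frac{q-\eta}{1-2\eta}\Big\}\Big\}.$$
Place consecutive half-open intervals of lengths $\varphi(q_{y'})$, $y'\in Y_t$, in $[0,1)$. Lemma A.1 shows that they fit. The vote $G_t(w,x,\xi_t)$ is the label whose interval contains $\xi_t$, or $O$ if there is none.

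**2) Learning from a Mistake.** The visit to $(x,y)$ has a target, a set $C$ of *blamed* labels, and a blamed fraction $q$:

| Example | Target | $C$ | $q$ |
|---|---|---|---|
| new, $y\in Y_t$ | $y$ | $Y_{\le t}\setminus\{y\}$ | $1-q_y$ |
| replayed, $y\in Y_{<t}$ | $O$ | $Y_t$ | $\sum_{y'\in Y_t}q_{y'}$ |

If the vote equals the target, the example is kept in the buffer and the weights do not change. Otherwise the visit is a *mistake*. The example is then discarded permanently, and each weight $w(e)$ is multiplied by $\lambda(e(x))$, where
$$\lambda(y')=\begin{cases}1&y'\in Y_{>t},\\ 1/(1-\eta)&y'\in Y_{\le t}\setminus C,\\ (1-\eta/q)/(1-\eta)&y'\in C.\end{cases}\tag{1}$$
The weights carry over to the next stage.

**3) Freezing the Head.** Before training, ROM draws one extra seed $(u^0,\xi^0_1,\dots,\xi^0_T)$. Let $w_t$ be the weights after the stage-$t$ visits with $u<u^0$. The head of task $t$ is the fixed function
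$$g_t(x)=G_t(w_t,x,\xi_t^0).$$

Two properties remove the dependence on $T$. First, ROM never errs when $q\le\eta$, so a mistake can always be paid for by the blamed experts without raising the total weight. The analysis therefore has no cost per visit, although there may be $nT$ visits. Second, a buffered example has had no influence on the weights, and so behaves like a test example however often it is visited. It gains influence only once it is misclassified, and because the heads are frozen, that outcome is already final.

### 4.1. Reduction to ERM

ROM maintains weights over a large set. With more data, an ordinary ERM routine for $\mathcal H$ suffices. Given a head $g$ at stage $t$ and a hypothesis $h$, define the *patched* head
$$g[h](x)=\begin{cases}O&h(x)\in Y_{<t},\\ h(x)&h(x)\in Y_t,\\ g(x)&h(x)\in Y_{>t}.\end{cases}$$
Store all examples, and begin each stage with $g\equiv O$. While some patch increases the number of correctly classified examples by more than $\epsilon n/(2T)$, apply the best patch. Then freeze $g$.

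**Theorem 4.1.** *This learner has expected excess risk at most $\epsilon$ after every task with $n=\tilde O(Td/\epsilon^3)$. It makes at most $T+2T/\epsilon$ calls to an ERM oracle for $\mathcal H$, each on at most $nK$ examples.*

## 5. Comparison with Joint Training

We now apply the bounds to the standard last layer of a network. Let $\mathrm{Lin}_B$ consist of the classifiers $x\mapsto\arg\max_y\langle v_y,x\rangle$ on $\mathbb R^p$ with integer weights in $[-2^B,2^B]$. Ties go to the earliest label. For $B=\infty$ the weights are arbitrary reals.

**Theorem 5.1 (Linear classifiers).** *Let there be $T\ge2$ tasks of $K/T\ge2$ classes each. Let $p\ge9$ and $4\log_2K+2\le B\le\infty$. For all $\epsilon$ below an absolute constant, the number of examples needed for excess risk $\epsilon$ on $\mathrm{Lin}_B$ is $\tilde\Theta(Kp/\epsilon^2)$ for joint training and*
$$\tilde\Theta\big(Kp\min\{T,B\}/\epsilon^2\big)$$
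*for frozen learners.*

**Table 2.** Sample complexity up to logarithmic factors. The first two rows are worst cases over spaces with the given parameters.

| Hypothesis space | Joint training | Frozen learner |
|---|---|---|
| $N$ hypotheses | $\ln N/\epsilon^2$ | $\ln N/\epsilon^2$ |
| dimensions $d$ and $L$ | $d/\epsilon^2$ | $\min\{L,Td\}/\epsilon^2$ |
| linear, $B$-bit weights | $Kp/\epsilon^2$ | $Kp\min\{T,B\}/\epsilon^2$ |
| linear, real weights | $Kp/\epsilon^2$ | $TKp/\epsilon^2$ |

## 6. Conclusion

With replay, frozen task models can learn every hypothesis space over finitely many labels that joint training can learn. This requires neither disjoint supports, nor a perfect hypothesis, nor learnable OOD detection. The cost of never reopening an old decision is that $d$ becomes $\min\{L,Td\}$ in the worst-case sample complexity. The usual bound for finite spaces is unaffected, while linear classifiers with real weights pay the full factor $T$.

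# Appendix

## A. Proofs

Let $\Pi(n)$ be the largest number of labelings that $\mathcal H$ realizes on $n$ inputs. We use four standard facts. (F2) is from Blumer et al. (1989), and the others are in Shalev-Shwartz & Ben-David (2014, Chapters 26, 28 and 29).

- **(F1)** $\Pi(n)\le(nK^2)^d$.
- **(F2)** Suppose a family of sets has at most $\Gamma$ traces on any $2n$ points. The probability that $n$ i.i.d. points all miss some member of measure greater than $s$ is at most $2\Gamma\,2^{-sn/2}$.
- **(F3)** If a class has at most $\Gamma$ labelings on any $n$ inputs, the expected largest gap between its empirical and true risks is $O(\sqrt{\ln(2\Gamma)/n})$.
- **(F4)** Every learner, frozen or not, has worst-case expected excess risk $\Omega(\min\{1,\sqrt{d/n}\})$. The space $\mathrm{Lin}_\infty$ has $d\le Kp$.

### A.1. Three Lemmas

**Lemma A.1.** *At any visit, the intervals of Step 1 fit in $[0,1)$, and the probability $\mu$ of a mistake over the coin $\xi_t$ is at most $\varphi(q)$. If $\mu>0$, then $0<\lambda\le2$, the update (1) preserves the total weight, and every label $y'$ satisfies*
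$$\mu\ln\lambda(y')\ \ge\ \eta\,\mu\,\mathbf 1[y'\in Y_{\le t}]-\frac{\eta}{1-2\eta}\,\mathbf 1[y'\in C].\tag{2}$$

*Proof.* Put $s=\sum_{y'\in Y_t}q_{y'}\le1$. We claim that $\sum_{y'}\varphi(q_{y'})\le\varphi(s)$. If at most one $q_{y'}$ exceeds $\eta$, this follows from monotonicity. Otherwise the sum is at most $(s-2\eta)/(1-2\eta)\le\varphi(s)$.

So the intervals fit, and $\mu\le\varphi(q)$ for a replayed example. For a new example, $\mu=1-\varphi(q_y)=\varphi(1-q_y)=\varphi(q)$.

If $\mu>0$, then $q>\eta$, so $0<\lambda\le1/(1-\eta)\le2$. The blamed experts hold a fraction $q$ of the awake weight. The update therefore multiplies the awake weight by
$$\frac{(1-q)+q(1-\eta/q)}{1-\eta}=1,$$
and it leaves the other weights unchanged.

For $y'\in Y_{>t}$, both sides of (2) vanish. For $y'\in Y_{\le t}$, inequality (2) follows from $\ln\frac1{1-\eta}\ge\eta$ and
$$\mu\ln\frac q{q-\eta}\le\frac{q-\eta}{1-2\eta}\cdot\frac{\eta}{q-\eta}=\frac\eta{1-2\eta}.\qquad\square$$

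Consider a run through stages $1,\dots,k$, and a function $h:\mathcal X\to\mathcal Y$ independent of the seeds. Define:

- $M$, the number of mistakes;
- $M_h$, the number of mistakes at which $h$ is awake;
- $P_h$, the number of visits, mistaken or not, at which $h(x)\in C$;
- $\Lambda_h$, the sum of $\ln\lambda(h(x))$ over all mistakes.

Condition on the examples and their positions $u$. The pairs (stage, example) are then considered in a fixed order. Whether a pair is visited, and the weights at that time, depend only on earlier coins, while its own coin is fresh. Summing (2) over visits with $y'=h(x)$, and reading its left side as $0$ when $\mu=0$, gives
$$\mathbb E M_h\le\frac{\mathbb E P_h}{1-2\eta}+\frac{\mathbb E\Lambda_h}\eta.\tag{3}$$
The same inequality holds with all three quantities restricted to any fixed set of stages. It uses only the voting rule and formula (1), so it remains valid however the weights are changed between visits.

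**Lemma A.2.** *Each example $(x,y)$ contributes at most $\mathbf 1[h(x)\ne y]$ to $P_h+(M-M_h)$.*

*Proof.* If $h(x)=y$, then $h$ is awake at every visit to the example and is never blamed.

Otherwise, let $y\in Y_t$ and $h(x)\in Y_{t'}$. The label $h(x)$ can be blamed only at stage $\max\{t,t'\}$, so the contribution to $P_h$ is at most one. The example causes at most one mistake. If $h$ is asleep at that mistake, the example is discarded before stage $t'$ and contributes nothing to $P_h$. $\square$

Draw a test example $(x_0,y_0)\sim D$ and give it the extra seed of Step 3. The *enlarged run* is the run on the $n$ training examples together with this one. Its $n+1$ seeded examples are i.i.d.

**Lemma A.3.** *We have $f_k(x_0)\ne y_0$ if and only if the enlarged run makes a mistake on the test example by the end of stage $k$. Hence $\mathbb E\,\mathbf R_D(f_k)=\mathbb EM/(n+1)$, where $M$ is counted in the enlarged run.*

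*Proof.* Let $y_0\in Y_{t_0}$. By Definition 1.2, $f_k(x_0)=y_0$ exactly when $g_{t_0}(x_0)=y_0$ and $g_t(x_0)=O$ for all $t_0<t\le k$. These values are the targets of the visits to the test example.

Until the test example causes a mistake, its visits change nothing. The original and enlarged runs therefore have the same weights up to that moment. At each visit to the test example, up to and including its first mistake, the vote is thus $g_t(x_0)$. This proves the first claim. The second follows by exchangeability, since each example causes at most one mistake. $\square$

From now on all counts refer to the enlarged run. Suppose that, for some $\kappa$,
$$\mathbb EM_h\le\frac{\mathbb EP_h}{1-2\eta}+\frac\kappa\eta.\tag{4}$$
Add $\mathbb E(M-M_h)\ge0$ to both sides and apply Lemmas A.2 and A.3. This gives
$$\mathbb E\,\mathbf R_D(f_k)\le\frac{\mathbf R_D(h)}{1-2\eta}+\frac{\kappa}{\eta(n+1)}.\tag{5}$$
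We have $1/(1-2\eta)\le1+4\eta$. If $\kappa\le n/4$, the choice $\eta=\frac12\sqrt{\kappa/n}$ therefore gives excess risk at most $4\sqrt{\kappa/n}$. For larger $\kappa$ that bound is trivial.

### A.2. Upper Bounds

**Proof of Theorem 3.2.** The final weight of $h\in\mathcal H$ is $e^{\Lambda_h}/|\mathcal H|$, and the total weight is $1$. So $\Lambda_h\le\ln|\mathcal H|$. By (3), inequality (4) holds with $\kappa=\ln|\mathcal H|$, and (5) is the claim. $\square$

**Proof of Corollary 3.3.** Let $\rho_t$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $\rho_tn_t\le m$. This sequence is nonincreasing. Give each training example another independent uniform mark $v\in[0,1]$. At stage $t$, drop every example with $v>\rho_t$ without an update. Reset the weights to uniform whenever $\rho_t$ changes. The expected buffer size is at most $\rho_tn_t\le m$.

A *phase* $I$ is a maximal block of stages in $\{1,\dots,k\}$ with a common rate $\rho_I$. Within a phase $\Lambda_h\le\ln|\mathcal H|$, so the counts of that phase satisfy (4) with $\kappa=\ln|\mathcal H|$.

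Let $a_I$ and $c_I$ be the contributions that the test example would make to $M_h$ and $P_h$ in phase $I$ if its mark were $0$. Now give it an independent uniform mark $v_0$. If $v_0\le\rho_I$, it is not dropped in or before phase $I$, and its contributions are $a_I$ and $c_I$. Otherwise they are zero.

By exchangeability, the expected counts in phase $I$ are $(n+1)\rho_I\,\mathbb Ea_I$ and $(n+1)\rho_I\,\mathbb Ec_I$. Thus
$$\mathbb Ea_I\le\frac{\mathbb Ec_I}{1-2\eta}+\frac{\ln|\mathcal H|}{\eta(n+1)\rho_I}.$$
Sum over the phases, using $\sum_I1/\rho_I\le2/\rho_k$ and $\rho_kn\ge\min\{n,m/2\}$.

Finally, apply Lemma A.2 and the first claim of Lemma A.3 to the test example with mark $0$. They give
$$\mathbf 1[f_k(x_0)\ne y_0]\le\mathbf 1[h(x_0)\ne y_0]+\sum_I(a_I-c_I),\qquad\sum_Ic_I\le\mathbf 1[h(x_0)\ne y_0].$$
Taking expectations proves the corollary. $\square$

**Proof of Theorem 3.4.** Necessity of $d<\infty$ follows from (F4). For the upper bound we give two variants of ROM. In both, a correct visit changes nothing, so Lemma A.3 still holds.

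*The bound with $L$.* Suppose $L<\infty$. The experts are the nonempty subsets $V\subseteq\mathcal H$. Write $V_{x,y}=\{h\in V:h(x)=y\}$, and give the empty set dimension $-1$. Expert $V$ predicts a label $V(x)$ that maximizes the Littlestone dimension of $V_{x,y}$.

At most one label can preserve the dimension of $V$, since two such labels would give a deeper tree. So $V_{x,y}$ has smaller dimension than $V$ whenever $y\ne V(x)$.

Start with unit weight on $V=\mathcal H$, and let $\gamma=1/(n+2)$. At a mistake on input $x$, each expert $V$ keeps weight $(1-\gamma)\lambda(V(x))w(V)$ and sends weight $\gamma w(V)/K$ to each nonempty $V_{x,y}$. By Lemma A.1, the total weight never exceeds $1$.

Fix $h\in\mathcal H$. We follow an expert that contains $h$, starting from $\mathcal H$. At each mistake there are two cases.

- If $V(x)=h(x)$, stay at $V$. Its new weight is at least $(1-\gamma)\lambda(h(x))w(V)$.
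- Otherwise move to $V_{x,h(x)}$. Its new weight is at least $\frac\gamma Kw(V)\ge\frac\gamma{2K}\lambda(h(x))w(V)$.

There are at most $L$ moves and at most $n+1$ mistakes, and the final weight is at most $1$. Therefore
$$\Lambda_h\le L\ln\frac{2K}\gamma+(n+1)\ln\frac1{1-\gamma}\le L\ln\big(2K(n+2)\big)+1.$$
So (4) holds with $\kappa=O(L\ln(nK))$. In this argument, $K$ can be replaced by the largest number of labels that $\mathcal H$ assigns to a single input.

*The bound with $Td$.* At the cost of a constant factor, assume there are $2n$ examples. Reserve the first $n$ as a sample $U$, and run ROM on the rest. At the start of stage $t$, consider the inputs of $U$ whose labels lie in $Y_{\le t}$. Choose a set $\mathcal H_t\subseteq\mathcal H$ with one representative for each labeling of these inputs. Reset the weights to uniform on $\mathcal H_t$. All three lemmas apply conditionally on $U$.

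Fix $h\in\mathcal H$, and let $h_t\in\mathcal H_t$ be its representative. A superscript $t$ restricts a count to stage $t$. Since $|\mathcal H_t|\le\Pi(n)$, inequality (3) gives
$$\mathbb EM^t_{h_t}\le\frac{\mathbb EP^t_{h_t}}{1-2\eta}+\frac{\ln\Pi(n)}\eta.\tag{6}$$

Let $E_t=\{(x,y):y\in Y_{\le t},\ h_t(x)\ne h(x)\}$, and let $\Delta_t$ be the number of examples of the enlarged run in $E_t$. Replacing $h_t$ by $h$ changes each count in (6) by at most $\Delta_t$. So (6) holds for $h$ with an extra term $3\,\mathbb E\Delta_t$.

The sample $U$ misses $E_t$. As $h_t$ ranges over $\mathcal H$, these sets have at most $\Pi(2n)$ traces on $2n$ points. Integrating (F2) gives $\mathbb E\,D(E_t)\le3(\ln\Pi(2n)+2)/n$, and hence $\mathbb E\Delta_t\le6(\ln\Pi(2n)+2)$.

Summing over $t\le k$ and using (F1), we obtain (4) with $\kappa=O(Td\ln(nK))$. $\square$

**Proof of Theorem 4.1.** Whether example $i$ is classified correctly after a patch depends on $h$ only through $h(x_i)$. Let $Z_i\subseteq\mathcal Y$ be the values for which it is correct. The best patch is found by one ERM call on the list of all pairs $(x_i,y')$ with $y'\in Z_i$.

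The number of correctly classified examples is at most $n$ and does not change when a stage begins. So there are at most $2T/\epsilon$ patches in total. Each stage uses one further call to stop.

Fix $h$, and put $V_t=\#\{i:h(x_i)\in Y_{\le t},\ f_t(x_i)=y_i\}$, with $V_0=0$. Examples of later tasks contribute nothing to this count. When stage $t$ stops, the gain from patching with $h$ equals
$$\#\{i:h(x_i)=y_i\in Y_t\}+V_{t-1}-V_t,$$
and it is at most $\epsilon n/(2T)$. Summing over $t\le k$ shows that $h$ is correct on at most $V_k+\epsilon n/2$ examples. So the empirical risk of $f_k$ exceeds that of $h$ by at most $\epsilon/2$.

The predictor $f_k$ is determined by a list of at most $2T/\epsilon$ pairs (stage, hypothesis). Such predictors realize at most $(T\,\Pi(n)+1)^{2T/\epsilon}$ labelings on $n$ inputs. By (F1) and (F3), the expected generalization gap is at most $\epsilon/2$ for $n=\tilde O(Td/\epsilon^3)$. $\square$

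### A.3. Lower Bounds

**Proof of Theorem 3.6.** Let $\delta=\frac16\min\{1,\sqrt{rJ/n}\}$ and $Z=3rJ$. We choose $D$ at random.

*The distribution.* Draw $b\in\{0,1\}^r$ uniformly. Independently draw two arrays $s^0,s^1\in\{\pm1\}^{r\times J}$. Their entries in odd columns are independent and uniform, and $s^\beta_{t,2i}=-s^\beta_{t,2i-1}$. We call these two entries a *pair*.

Set $\sigma_{t,j}=s^{b_t}_{t,j}$ and take the inputs of the ladder for $(b,\sigma)$. For $\beta\in\{0,1\}$, define
$$D(x_{t,j},y_t^\beta)=\frac{1+\delta s^\beta_{t,j}}Z,\qquad D(x_{t,j},\bar y_j)=\frac1Z.$$
The pairing makes the total mass $1$. Exactly half the entries of $\sigma$ equal $1$, so the hypothesis of Definition 3.5 has accuracy $\frac13+\frac\delta6$. The accuracy of $f_T$ is at most
$$\frac13+\frac\delta Z\sum_{t,j}\ \sum_{\beta\in\{0,1\}}s^\beta_{t,j}\,\mathbf 1\big[f_T(x_{t,j})=y_t^\beta\big].\tag{7}$$
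Fix $t$ and $j$. We show that the inner sum has expectation at most $3/8$.

*A testing bound.* Suppose two distributions differ only by swapping the masses $(1+\delta)/Z$ and $(1-\delta)/Z$ of two atoms. Their KL divergence is
$$\frac{2\delta}Z\ln\frac{1+\delta}{1-\delta}\le\frac{2\delta^2}{rJ}.$$
By Pinsker's inequality, samples of size $n$ from them have total variation distance at most $\delta\sqrt{n/(rJ)}\le1/6$. Hence, if a uniform sign $s$ selects between the two distributions, every event $F$ determined by the sample and independent randomness satisfies
$$\mathbb E[s\,\mathbf 1_F]\le1/12.\tag{8}$$

*The term $\beta=1-b_t$.* Condition on $b$ and on all pairs except the one containing $s_{t,j}^{1-b_t}$. This pair does not enter $\sigma$. Flipping it therefore moves no input and only swaps two masses. By (8), the term has expectation at most $1/12$.

*The term $\beta=b_t$.* Let $F^\beta$ be the event $f_t(x_{t,j})=y_t^\beta$. Since the learner is frozen, $f_T(x_{t,j})=y_t^\beta$ implies $F^\beta$.

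The predictor $f_t$ depends only on the learner's randomness and on the sample with all examples of tasks after $t$ blanked out. The law of this blanked sample does not depend on $b_t$, and neither does $x_{t,j}$. So the expectation of the term is at most
$$\Pr\big[s^{b_t}_{t,j}=1,\ F^{b_t}\big]=\frac12\sum_\beta\Pr\big[s^\beta_{t,j}=1,\ F^\beta\big]=\frac14\sum_\beta\Big(\Pr[F^\beta]+\mathbb E\big[s^\beta_{t,j}\mathbf 1_{F^\beta}\big]\Big).$$

Flipping a pair in row $t$ moves only inputs of later rows, and those carry only blanked labels. Conditionally on $b$ and the other pairs, (8) therefore applies to the blanked sample. The events $F^0$ and $F^1$ are disjoint, so the term has expectation at most $\frac14(1+\frac2{12})=\frac7{24}$.

*Conclusion.* The two bounds sum to $3/8$. By (7), the expected accuracy is at most $\frac13+\frac\delta8$. So some $D$ forces expected excess risk at least $\delta/24$, as claimed.

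If every task is required to have positive weight, mix $D$ with mass $\zeta$ on fixed examples of all tasks. This changes the expected excess risk by $O(n\zeta)$, which vanishes as $\zeta\to0$. $\square$

**Proof of Corollary 3.7.** Suppose $\mathcal F$ shatters a tree of depth $r\le T-1$. Let $z_{t,j}$ be the node reached by the answers $(1+\sigma_{t',j})/2$ for $t'<t$. Let $z'_t$ be the node reached by the answers $b_1,\dots,b_{t-1}$. Choosing $\psi_j$ and $\psi_0$ to realize the corresponding branches shows that $x_{t,j}=(t,j,z_{t,j},z'_t)$ is an $(r,J)$-ladder for $\mathcal H(\mathcal F,J)$.

**(i)** If $\mathcal F$ has infinite Littlestone dimension, take $T=n+1$ and $r=n$. Theorem 3.6 gives $\epsilon_n\ge1/144$.

Conversely, let its dimension be $\ell<\infty$. Predict $h$ online by running an optimal mistake-bound learner for each of $\psi_0,\psi_1,\psi_2$. A wrong prediction of $h$ exposes a wrong prediction of one of these three, together with its true value. So $\mathcal H(\mathcal F,2)$ has mistake bound at most $3\ell$, and therefore $L\le3\ell$. It assigns at most three labels to any input. The first part of the proof of Theorem 3.4 now gives a rate independent of $T$.

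**(ii)** Let $J$ be the largest even integer with $3(J+1)\le d$, and let $r=\min\{T-1,\lfloor L/d\rfloor\}$. Let $\mathcal F$ consist of $2^r$ distinct thresholds on a line, which shatter a tree of depth $r$. Then $\log_2|\mathcal H(\mathcal F,J)|\le r(J+1)\le L$, which bounds the Littlestone dimension.

Take $N$ inputs, of which $N_j$ have second coordinate $j$. By the AM–GM inequality, the number of labelings is at most
$$(N+1)\prod_j(N_j+1)\le\Big(1+\frac{2N}{J+1}\Big)^{J+1}.$$
This is less than $2^N$ when $N\ge3(J+1)$, so the Natarajan dimension is at most $d$. Finally, $rJ=\Omega(\min\{L,Td\})$, and Theorem 3.6 applies. $\square$

**Proof of Theorem 5.1.** We have $d\le Kp$ and $\ln|\mathrm{Lin}_B|\le Kp(B+2)$. The upper bounds follow from (F1), (F3), Theorem 3.2 and Theorem 3.4.

For the lower bounds we build a ladder. Let $r=\lfloor\min\{T,B\}/2\rfloor$. Number the labels of $Y_{>r}$ as $1,\dots,K'$, where $K'\ge K/2$. Let $p'$ be the largest even integer with $5+2p'\le p$. Index the $J=K'p'$ columns by pairs $(j,l)\in[K']\times[p']$, and give column $(j,l)$ the late label numbered $j$.

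For $t\le r+1$, define
$$z_{t,j,l}=\frac12+\sum_{t'<t}\sigma_{t',(j,l)}\,2^{-t'-1},\qquad\theta_{j,l}=z_{r+1,j,l}.$$
These numbers lie in $(0,1)$. For $t\le r$, the difference $\theta_{j,l}-z_{t,j,l}$ is nonzero and has the sign of $\sigma_{t,(j,l)}$.

Let $e_l$ be the $l$-th unit vector of $\mathbb R^{p'}$. With $z=z_{t,j,l}$, set
$$x_{t,(j,l)}=(1,\ t,\ t^2,\ j,\ j^2,\ e_l,\ z\,e_l),$$
padded with zeros to length $p$. These inputs are distinct, and each depends only on earlier rows of $\sigma$. The following scores are linear in the input:

- the label $y_{t'}^{b_{t'}}$, for $t'\le r$, has score $-(t-t')^2$;
- the late label $j'$ has score $-(j-j')^2+z-\theta_{j',l}$;
- every other label has score $-1$.

At $x_{t,(j,l)}$, the label $y_t^{b_t}$ scores $0$ and the late label $j$ scores $z-\theta_{j,l}$. All other scores are negative. So the winner is $y_t^{b_t}$ if $\sigma_{t,(j,l)}=1$, and the late label $j$ otherwise.

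All coefficients are multiples of $2^{-r-1}$ with absolute value at most $K^2$. Multiplying them by $2^{r+1}$ gives integers of absolute value at most $2^{r+1}K^2\le2^B$. Thus $\mathrm{Lin}_B$ has an $(r,J)$-ladder with $rJ=\Omega(Kp\min\{T,B\})$, and Theorem 3.6 gives the frozen lower bound.

The first row of the ladder shows that $d\ge J=\Omega(Kp)$. The joint lower bound then follows from (F4). $\square$

## B. Limitations

The guarantees are in expectation and concern the classes seen so far. They do not promise rejection of unseen classes, which the conditional theorem of Kim et al. (2023) provides and which is impossible in general. Our learners use replay and known task boundaries. Corollary 3.3 bounds the buffer, not the total size of the frozen heads. ROM is not computationally efficient for large spaces, and we do not know whether its optimal rate can be attained with polynomially many ERM calls.
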